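# When Does a Critic Fitted to a Stabilizing Policy Stabilize? Quadratic Rigidity and Warm Starts Without a Small Fitting Error

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper studies the critic warm start obtained by regressing a value-gradient policy, the *student*, on a stabilizing policy, the *teacher*. The available certificate for this step needs a small fitting error, but a nonzero curl of the teacher bounds that error from below for every critic basis. Stability is shown to depend on where the teacher is sampled. If the curl at the origin is nonzero, the linearization is controllable with fewer inputs than states, and the basis realizes every Hessian, then adding $n$ suitably repeated samples destabilizes the student. On trajectories of a linear teacher for an unsaturated linear plant, with spanning initial states, the unregularized quadratic critic always stabilizes and lowers the cost by exactly the fitting error. This guarantee is rigid: for almost every input matrix with at least two columns, it fails for any finite analytic basis containing a nonquadratic function. For saturated nonlinear plants under attacks and disturbances, the least-squares loss is replaced by a Bregman loss. If the critic span contains a Hamilton–Jacobi–Isaacs certificate for the teacher, some weighted data set with no more states than critic weights transfers it to the student, up to any margin $\epsilon$. Under the same assumption, a drift-free update on the student's failing trajectories reaches an admissible critic in $O(1/\epsilon)$ steps, whatever the fitting error. Both nonlinear guarantees fail for the least-squares loss.

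**Index Terms—**Adaptive dynamic programming, admissible initialization, false-data-injection attacks, imitation learning, input-constrained nonlinear systems.

## I. Introduction

Critic-based learning for input-constrained systems usually starts from an admissible policy [2], [3]. When the policy is generated by a critic, a stabilizing controller must first be converted into critic weights. Vu and Doan [1] do this by inverting the saturation and solving a least-squares problem on stored states. Their Proposition 2 certifies the result when the fitting error is below the stability margin of the controller. With several inputs, however, a stabilizing policy need not be close to any value-gradient policy. This paper asks when the fitted critic is stabilizing even though the fit is poor.

The question is related to imitation learning, where standard guarantees deteriorate with the fitting error [4], [5], and even small errors can compound [6]. Methods that tolerate a large error use cost-to-go information [7] or a separate class of discriminators [8]. With a known model, stability can be imposed as a constraint on the fit [9] or on the critic update [10]. The fits considered here use only the teacher's actions at sampled states and the known input matrix.

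Several ingredients come from earlier work. Gains assigning a given covariance are parameterized by skew-symmetric matrices [11], and the gain of least energy has value-gradient form [12]. Lemma 1 and Theorem 2(a) below recast these facts as statements about regression. Likelihood fitting of a value-parameterized policy appears in inverse optimal control [13]. The Bregman loss used below is the matching loss of a tanh neuron [14], and the counting argument in Theorem 4 is of perceptron type [15].

To the best of our knowledge, it has not been determined which samples and bases let the critic fit inherit stability. Three contributions address this gap. First, for controllable linearizations with fewer inputs than states and bases realizing every Hessian, any nonzero curl can be amplified into instability by the choice of samples. Second, in the unsaturated linear setting with a generic multi-input matrix, the analytic bases that are always safe on teacher trajectories are exactly those generating the policies of the quadratic critic. Third, for saturated nonlinear plants, a change of loss and of sampling removes the small-error hypothesis. It is replaced by the presence of a certificate in the critic span, which holds for sufficiently rich bases and large attenuation levels.

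## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Notation:** The symbol $\|\cdot\|$ is the Euclidean or induced norm, $D$ denotes the Jacobian, $\mathbf e_j$ is a coordinate vector, and $\delta_x$ is the unit mass at $x$. The function $\tanh$ acts componentwise. A *finite data set* is a finite positive combination of unit masses.

Let $\mathcal E$ be a finite-dimensional space of maps $\mathbb R^n\to\mathbb R^m$. A measure $\mu$ is *informative* for $\mathcal E$ if $\langle\psi,\psi'\rangle_\mu=\int\psi^\top\psi'\,d\mu$ is an inner product on $\mathcal E$. The orthogonal projection onto $\mathcal E$ is then written $\Pi_\mu$.

### B. Problem Formulation

Consider the plant of [1],
$$\dot x=f(x)+g(x)(u+a)+d,\qquad |u_j|<\lambda, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, false-data-injection signal $a$, and disturbance $d$. The maps $f,g$ are smooth and $f(0)=0$. Put $A=Df(0)$ and $B=g(0)$, and assume $\operatorname{rank}B=m$.

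The state penalty is $Q(x)=x^\top Q_xx$ with $q=\lambda_{\min}(Q_x)>0$. The input penalty, with identity weighting matrix, is
$$U(u)=2\lambda\sum_{j=1}^m\int_0^{u_j}\tanh^{-1}(s/\lambda)\,ds .$$
The unsaturated case $\lambda=\infty$ means $U(u)=\|u\|^2$.

A *critic* is a function $W^\top\phi$, where $\phi:\mathbb R^n\to\mathbb R^L$ is smooth, $\phi(0)=0$, and $D\phi(0)=0$. Any basis takes this form after constants are subtracted and the weights are restricted to a subspace. (The restriction in [1] is slightly weaker: only the input at the origin must vanish.) With $\mathcal G=g^\top(D\phi)^\top$, the *student* is
$$u_W=-\lambda\tanh\!\big(\mathcal GW/(2\lambda)\big),\quad\text{equivalently}\quad \nabla U(u_W)=-\mathcal GW. \tag{2}$$

The *teacher* is a smooth policy $k$ obeying the input constraint, with $k(0)=0$. Write $K=Dk(0)$ and assume that $F=A+BK$ is Hurwitz. Two losses are considered:
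$$\ell_I(W,x)=\tfrac14\|\mathcal GW+\nabla U(k)\|^2,$$
$$\ell_B(W,x)=U(k)-U(u_W)-\nabla U(u_W)^\top(k-u_W).$$
The first is the inverse-policy loss of [1], up to a constant factor. The second is the Bregman divergence of $U$.

If $U^*$ is the convex conjugate, then $\ell_B=U(k)+U^*(-\mathcal GW)+k^\top\mathcal GW$. Thus both losses are convex in $W$. This formula and $\nabla^2U\succeq2I$ give
$$\nabla_W\ell_B=\mathcal G^\top(k-u_W),\qquad \ell_B\ge\|k-u_W\|^2. \tag{3}$$
For $\lambda=\infty$, both losses equal $\|k-u_W\|^2$.

**Definition 1 (Fit and admissibility).** For a data measure $\mu$, a loss $\ell$, and $\kappa\ge0$, a *fit* is a minimizer of
$$\int\ell(W,x)\,d\mu(x)+\kappa\|W\|^2. \tag{4}$$
The student is *admissible* on a set $\Omega^0$ if, for $a=0$ and $d=0$, the origin is stable and every trajectory from $\Omega^0$ converges to it with finite cost.

Define the linearized fitting error and the *curl* of the teacher by
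$$E(W)=Du_W(0)-K,\qquad C=KB-(KB)^\top.$$
The student's closed-loop Jacobian at the origin is $\hat F=F+BE(W)$.

**Remark 1 (An error floor for every basis).** Since $Du_W(0)=-\frac12B^\top\nabla^2(W^\top\phi)(0)$, the matrix $Du_W(0)B$ is symmetric. Hence $EB-(EB)^\top=-C$, and
$$\|E(W)\|\ge\|C\|/(2\|B\|). \tag{5}$$
When the curl is large compared with the stability margin, no enlargement of the network meets a small-error test.

## III. Structure of the Critic Fit

This section derives three identities used in the subsequent analysis.

**Lemma 1 (Linear fit).** Let $\Sigma\succ0$ and $M=B^\top\Sigma^{-1}B$. Among the matrices $E=B^\top P-K$ with $P$ symmetric, $\operatorname{tr}(E\Sigma E^\top)$ has the unique minimizer
$$E_\Sigma=JB^\top\Sigma^{-1},\qquad JM+MJ=-C. \tag{6}$$
The matrix $J$ is skew-symmetric.

*Proof.* Since $M\succ0$, the equation for $J$ has a unique solution. It is also solved by $-J^\top$, so $J$ is skew-symmetric.

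A matrix $Y$ has the form $B^\top P$ exactly when $YB$ is symmetric, as is seen in coordinates where $B=[I\;\,0]^\top$. The matrix $(K+E_\Sigma)B=KB+JM$ is symmetric by (6), so $E_\Sigma$ is feasible. Finally, $\operatorname{tr}(E_\Sigma\Sigma PB)=\operatorname{tr}(JB^\top PB)=0$ for every symmetric $P$. These are the normal equations. ∎

**Lemma 2 (Effect of one sample).** Let $\mu$ be a finite data set informative for $\mathcal E$, and let $\vartheta$ be a linear functional on $\mathcal E$. Define its representer $w_\mu\in\mathcal E$ by $\langle w_\mu,\psi\rangle_\mu=\vartheta(\psi)$. For a target $y$, put $r_\mu=\Pi_\mu y-y$. If a prime denotes differentiation along $\mu+s\delta_x$ at $s=0$, then
$$\vartheta(\Pi_\mu y)'=-w_\mu(x)^\top r_\mu(x),\qquad \langle w_\mu',\psi\rangle_\mu=-w_\mu(x)^\top\psi(x). \tag{7}$$

*Proof.* Differentiating the normal equations gives $\langle\psi,(\Pi_\mu y)'\rangle_\mu=-\psi(x)^\top r_\mu(x)$. Taking $\psi=w_\mu$ proves the first identity. The second follows by differentiating the definition of $w_\mu$. ∎

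**Lemma 3 (Loss identity).** For any $W^\circ\in\mathbb R^L$, put
$$\Delta_W=U(u_W)-U(k)+(\mathcal GW^\circ)^\top(u_W-k).$$
Then, at every state,
$$(W-W^\circ)^\top\nabla_W\ell_B=\ell_B+\Delta_W. \tag{8}$$

*Proof.* By (2), $\ell_B=U(k)-U(u_W)+(\mathcal GW)^\top(k-u_W)$. Add $\Delta_W$ and compare with (3). ∎

## IV. Stability Analysis

### A. Arbitrary Samples

**Theorem 1 (Amplification of the curl).** Suppose that $C\ne0$, that the range of $B$ is not $A$-invariant, and that every symmetric matrix is the Hessian at the origin of some critic. Take either loss and any finite data set with a unique fit.

For every $\sigma>0$ and every neighborhood of the origin, there are $n$ states in that neighborhood and an integer $N$ with the following property. After each of these states is added $N$ times, every fit gives $\hat F$ an eigenvalue with real part greater than $\sigma$.

*Proof.* Use coordinates in which $B=[I\;\,0]^\top$. By hypothesis, the block $A_{21}$ has a nonzero row $\alpha^\top$.

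First choose $M\succ0$ so that the solution of (6) satisfies $J\alpha\neq0$. If $C\alpha\ne0$, take $M=I$. Otherwise choose $\beta\perp\alpha$ with $C\beta\ne0$, and take $M=I+\delta(\alpha\beta^\top+\beta\alpha^\top)$. If $J\alpha=0$, then (6) gives $0=JM\alpha=\delta\|\alpha\|^2J\beta$. This is impossible for small $\delta>0$, because $J\to-C/2$. In either case $A_{21}J\ne0$.

For any $m\times(n-m)$ matrix $Z$, there is $\Sigma\succ0$ whose inverse has first block row $[M\;\,Z]$. Then
$$\hat F_\Sigma:=F+BE_\Sigma=\begin{bmatrix}F_{11}+JM&F_{12}+JZ\\A_{21}&A_{22}\end{bmatrix}.$$
Its trace is independent of $Z$, whereas $\operatorname{tr}\hat F_\Sigma^2$ equals a constant plus $2\operatorname{tr}(A_{21}JZ)$. Take $Z=s(A_{21}J)^\top$ and let $s\to\infty$. The real parts of the eigenvalues have a fixed sum, and their sum of squares is at least $\operatorname{tr}\hat F_\Sigma^2\to\infty$. The largest real part therefore tends to infinity. Fix $\Sigma$ for which it exceeds $\sigma$.

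Write $\Sigma=\sum_{i=1}^n\xi_i\xi_i^\top$, and add each state $N^{-2/5}\xi_i$ with multiplicity $N$. Both losses equal $\|E(W)x\|^2+O(\|x\|^3)$, uniformly for bounded $W$. The new objective is thus
$$\mathcal L_0(W)+N^{1/5}\chi(W)+O(N^{-1/5}),\qquad \chi(W)=\operatorname{tr}\big(E(W)\Sigma E(W)^\top\big),$$
where $\mathcal L_0$ is the original objective.

The function $\mathcal L_0$ is convex with a unique minimizer, so it is coercive. Let $\bar W$ minimize $\chi$, and take a ball about $\bar W$ on whose boundary $\mathcal L_0>\mathcal L_0(\bar W)+1$. For large $N$, convexity places every new fit $W_N$ in this ball. Comparison with $\bar W$ then gives $\chi(W_N)-\min\chi=O(N^{-1/5})$. By the Hessian hypothesis and Lemma 1, $E(W_N)\to E_\Sigma$, which proves the claim. ∎

**Remark 2 (The two-link arm).** The condition on $B$ holds whenever $(A,B)$ is controllable and $m<n$. For the arm of [1], a PD teacher with diagonal derivative gain $K_d$ has $KB=-K_dM_0^{-1}$, where $M_0$ is the nondiagonal inertia at the origin. Thus $C\ne0$ as soon as the two derivative gains differ.

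### B. Teacher Trajectories

In this subsection, $\dot x=Ax+Bu$, $k=Kx$, $\lambda=\infty$, and $\kappa=0$. The student is then $\Pi_\mu k$, the projection onto
$$\mathcal E=\{B^\top\nabla(W^\top\phi):W\in\mathbb R^L\}.$$
For the basis of all quadratic monomials, this space is $\mathcal E_1=\{B^\top Px:P=P^\top\}$.

**Definition 2 (Teacher data).** *Teacher data* are measures
$$\mu=\sum_i\omega_i\int_0^\infty\delta_{e^{Ft}\xi_i}\,dt,\qquad\omega_i>0,$$
with finitely many initial states $\xi_i$ spanning $\mathbb R^n$. For given $\phi$ and $B$, an *unstable instance* consists of a controllable pair $(A,B)$, a stabilizing gain $K$, and informative teacher data for which $\hat F$ has an eigenvalue with positive real part.

Call a space of smooth maps *trace preserving* if its projections satisfy
$$\operatorname{tr}\big(D(\Pi_\mu y)(0)B\big)=\operatorname{tr}(KB)$$
for every linear target $y=Kx$ and every informative finite data set.

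**Lemma 4 (From stability to identities).** If $\phi$ is real analytic and $B$ admits no unstable instance, then $\mathcal E$ is trace preserving and contains $\mathcal E_1$.

*Proof.* Fix any $K$. For each real $t$, the plant $A=-I-tBK$ with teacher $tK$ has closed loop $-I$. Its teacher data do not depend on $t$. They are positive combinations of the measures $\rho_\xi$ defined by
$$\int h\,d\rho_\xi=\int_0^1h(s\xi)\,ds/s .$$
Take informative data of this kind and put $E=D(\Pi_\mu(Kx))(0)-K$. By linearity, $\hat F=-I+tBE$.

Suppose $BE$ has an eigenvalue with nonzero real part. Then $\hat F$ is unstable for some $t$. Instability and informativity persist under small changes of $A$, since the normal equations depend continuously on $A$ by dominated convergence. Controllable pairs are dense, so an unstable instance would exist.

Hence $BE$, and therefore $EB$, has purely imaginary spectrum. When $KB$ is symmetric, so is $EB$. It follows that
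$$\operatorname{tr}(EB)=0,\qquad\text{and}\qquad EB=0\ \text{ if }KB\text{ is symmetric}. \tag{9}$$

Next, (9) is extended to all data. Let $\{\psi_j\}$ be a basis of $\mathcal E$. Let $\mathbf m(x)$ list the functions $\psi_i^\top\psi_j$ and $\psi_i^\top Kx$, and let $\mathcal M$ be the span of the values of $\mathbf m$. The vectors $\int\mathbf m\,d\rho_\xi$ span $\mathcal M$, because
$$\frac{d}{ds}\int\mathbf m\,d\rho_{s\xi}\,\Big|_{s=1}=\mathbf m(\xi).$$
Choose finitely many $\xi_i$ spanning $\mathbb R^n$ for which these vectors span $\mathcal M$. Their positive combinations fill an open subset of $\mathcal M$. The corresponding data are informative: if $\int\|\psi\|^2d\rho_{\xi_i}=0$ for all $i$, then spanning forces $\|\psi(x)\|^2\equiv0$.

By Cramer's rule, the product of $E$ and the Gram determinant is a polynomial on $\mathcal M$. The identities (9) hold on an open subset, so they hold for every informative finite data set. In particular, $\mathcal E$ is trace preserving.

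Finally, let $y=B^\top Px$ with $P$ symmetric. By (9), $D(\Pi_\mu y)(0)B=B^\top PB$ for all such $\mu$. Thus the map $\psi\mapsto D\psi(0)B$ is onto the symmetric $m\times m$ matrices. Fix $\mu$. The representers of the entries of this map span the orthogonal complement of its kernel. By (7), every $w$ in that complement satisfies $w^\top r_\mu\equiv0$.

Choose $w_1,\dots,w_m$ in the complement with $Dw_j(0)B\mathbf e_1=\mathbf e_j$. Since $w_j(sB\mathbf e_1)=s\mathbf e_j+O(s^2)$, their values are linearly independent on a nonempty open set. There $r_\mu=0$, and analyticity gives $r_\mu\equiv0$. Hence $y\in\mathcal E$. ∎

Suppose now that some analytic critic is not a quadratic form. Let $p$ be the least degree above two in which some critic has a nonzero Taylor term. Let $\mathcal H\neq\{0\}$ be the space of degree-$p$ Taylor terms of the critics. Neither $p$ nor $\mathcal H$ depends on $B$.

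**Lemma 5 (Obstruction from the first nonquadratic term).** Suppose $m\ge2$, and let $b_1,b_2$ be the first two columns of $B$. If $\mathcal E$ is trace preserving and contains $\mathcal E_1$, then every $H\in\mathcal H$ satisfies
$$\|B^\top\nabla H(b_1)\|^2=\|B^\top\nabla H(b_2)\|^2. \tag{10}$$

*Proof.* Use coordinates $x=(v,z)$ with $B=[I\;\,0]^\top$, so that $B^\top\nabla=\partial_v$. Put
$$\mathcal E'=\mathcal E_1\oplus\partial_v\mathcal H,\qquad\vartheta(\psi)=\operatorname{tr}(D\psi(0)B).$$

*Step 1: $\mathcal E'$ is trace preserving.* Split $\mathcal E=\mathcal E_1\oplus\mathcal E_2\oplus\mathcal E_3$. Here $\mathcal E_3$ consists of the elements that are $O(\|x\|^p)$. The elements $\psi_2\in\mathcal E_2$ are $O(\|x\|^{p-1})$, and their leading terms $\bar\psi_2$ range bijectively over $\partial_v\mathcal H$.

Let $\mu$ and $\nu$ be finite data sets informative for $\mathcal E'$ and $\mathcal E$, respectively. Define $\mu_\delta$ by
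$$\int h\,d\mu_\delta=\delta^{-2}\int h(\delta x)\,d\mu+\delta^{2p-3}\int h\,d\nu .$$
Parameterize $\mathcal E$ by $\psi=\psi_1+\delta^{2-p}\psi_2+\delta^{3/2-p}\psi_3$. As $\delta\to0$, the quadratic function $\int\|\psi-Kx\|^2d\mu_\delta$ converges coefficientwise to
$$\int\|\psi_1+\bar\psi_2-Kx\|^2d\mu+\int\|\psi_3\|^2d\nu .$$
The limit is strictly convex, so the minimizers converge. Each satisfies $\vartheta(\psi_1)=\operatorname{tr}(KB)$. The same therefore holds for the projection onto $\mathcal E'$.

*Step 2: The representers of $\vartheta$ in $\mathcal E'$ fill an open set.* Call $w\in\mathcal E'$ *regular* if the map from $\psi\in\mathcal E'$ to the polynomial $w^\top\psi$ is injective. This is an open condition.

Every $w=v+\partial_vH$ is regular. Indeed, if $w^\top\psi\equiv0$, the lowest homogeneous part $\partial_vV$ of $\psi$ satisfies $v^\top\partial_vV\equiv0$. Then $V$ is independent of $v$, and that part vanishes.

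The representer $w_\mu$ minimizes $\int\|\psi\|^2d\mu-2\vartheta(\psi)$. Take a finite data set $\nu'$ informative for $\mathcal E'$, and define $\mu$ by
$$\int h\,d\mu=\sum_{i=1}^nh(\mathbf e_i)+R^{-3}\int h(Rx)\,d\nu'.$$
Write $\psi=\psi_1+R^{5/2-p}\bar\psi_2$. As $R\to\infty$, the objective tends to
$$\sum_i\|\psi_1(\mathbf e_i)\|^2-2\vartheta(\psi_1)+\int\|\bar\psi_2\|^2d\nu',$$
whose minimizer is $\psi_1=v$, $\bar\psi_2=0$. Thus $w_\mu\to v$, and $w_\mu$ is regular for large $R$.

By regularity and the second identity in (7), the derivatives of $w_\mu$ in the directions $\delta_x$ span $\mathcal E'$. Select points giving a basis, and add them with small positive weights. By the inverse function theorem, the resulting representers fill a nonempty open set.

*Step 3: Comparison of degrees.* Let $y=Jv$ with $J$ skew-symmetric. Step 1 and (7) give $w_\mu^\top(\Pi_\mu y-y)\equiv0$. Hence the linear map
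$$(\psi,c)\in\mathcal E'\times\mathbb R\ \longmapsto\ w^\top(\psi-cy)$$
has a nontrivial kernel for an open set of $w$. Its minors are polynomials in $w$, so it has a nontrivial kernel for every $w\in\mathcal E'$. For regular $w$, a nonzero kernel element has $c\ne0$.

Taking $w=v+\partial_vH$ therefore gives $\psi_1\in\mathcal E_1$ and $H'\in\mathcal H$ with
$$(v+\partial_vH)^\top(\psi_1-Jv+\partial_vH')\equiv0 .$$
The degrees $2$, $p$, and $2p-2$ are distinct. Degree two gives $v^\top\psi_1\equiv0$, so $\psi_1=0$. The other two give
$$v^\top\partial_vH'=(Jv)^\top\partial_vH,\qquad(\partial_vH)^\top\partial_vH'=0 .$$
On $z=0$, Euler's identity turns the first equation into $pH'=(Jv)^\top\partial_vH$. Substituting in the second and using skew symmetry yields
$$(Jv)^\top\partial_v\|\partial_vH(v,0)\|^2=0 .$$
This holds for all skew-symmetric $J$. Hence $\|\partial_vH(v,0)\|$ is constant on the unit sphere, and evaluation at $\mathbf e_1$ and $\mathbf e_2$ gives (10). ∎

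**Theorem 2 (Quadratic rigidity).** In the linear, unsaturated, unregularized setting, the following statements hold.

(a) If $\mathcal E=\mathcal E_1$, then $\hat F$ is Hurwitz for every stabilizing teacher and all teacher data. Moreover,
$$\mathcal J(u_W)=\mathcal J(k)-\int\|u_W-k\|^2d\mu, \tag{11}$$
where $\mathcal J$ is the $\omega_i$-weighted sum of the costs $\int_0^\infty(Q+U)\,dt$ from the states $\xi_i$.

(b) Let $\phi$ be real analytic and $2\le m\le n$. For every $B$ outside a proper algebraic subset of $\mathbb R^{n\times m}$, an unstable instance exists unless all basis functions are quadratic forms and $\mathcal E=\mathcal E_1$.

*Proof.* For (a), put $\Sigma_0=\sum_i\omega_i\xi_i\xi_i^\top\succ0$ and $\Sigma=\int xx^\top d\mu\succ0$. Then $F\Sigma+\Sigma F^\top=-\Sigma_0$. By Lemma 1, $BE_\Sigma\Sigma=BJB^\top$ is skew-symmetric, so
$$\hat F\Sigma+\Sigma\hat F^\top=-\Sigma_0 .$$
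Thus $\hat F$ is Hurwitz, and its trajectories from the $\xi_i$ have the same moment matrix $\Sigma$. The two state costs coincide. The input costs are $\int\|k\|^2d\mu$ and $\int\|\Pi_\mu k\|^2d\mu$, and the Pythagorean identity gives (11).

For (b), exclude the rank-deficient matrices. If some basis function is nonquadratic, also exclude the matrices satisfying (10) for one fixed nonzero $H\in\mathcal H$. This is a nontrivial polynomial condition: at $B=[b_1\;0\,\cdots\,0]$, its two sides are $p^2H(b_1)^2$ and $0$.

Suppose a remaining $B$ has no unstable instance. Lemma 4 shows that $\mathcal E$ is trace preserving and contains $\mathcal E_1$. Lemma 5 then rules out nonquadratic basis functions, so $\mathcal E=\mathcal E_1$. ∎

**Remark 3 (Scope of the rigidity).** Part (b) covers Gaussian, sigmoidal, Fourier, and polynomial networks. If an analytic basis contains all cubic monomials, then $H=v_1^3$ violates (10), and no $B$ of rank $m\geq 2$ is exceptional.

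An unstable instance persists for both losses at all large finite $\lambda$. Indeed, the convex objectives converge locally uniformly on $\mathcal E$ to the unsaturated one, whose minimizer is unique. Part (a) applies unchanged to an exact Koopman lift $\dot\eta=A\eta+Bu$ with critics quadratic in $\eta$.

## V. Construction of an Admissible Warm Start for Nonlinear Plants

Return to the saturated plant (1), and let $\Omega$ be a closed ball about the origin. Fix $\bar G>0$ with $\|\mathcal G(x)\|\le\bar G\|x\|$ on $\Omega$. For a critic $V^\circ=W^{\circ\top}\phi$, define the Hamiltonian maximized over attacks and disturbances,
$$\mathscr H(x,u)=Q+U(u)+\nabla V^{\circ\top}(f+gu)+\frac{\|g^\top\nabla V^\circ\|^2}{4\gamma_a^2}+\frac{\|\nabla V^\circ\|^2}{4\gamma_d^2}.$$

**Assumption 1 (A certificate in the span).** Some critic $V^\circ$ satisfies $\mathscr H(x,k(x))\le0$ and $c_1\|x\|^2\le V^\circ\le c_2\|x\|^2$ on $\Omega$, with $c_1>0$.

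Since $\Delta_W=\mathscr H(x,u_W)-\mathscr H(x,k)$, the assumption gives
$$\mathscr H(x,u_W(x))\le\Delta_W(x)\quad\text{on }\Omega. \tag{12}$$
Unlike a small fitting error, it can be obtained by enlarging the basis.

**Proposition 1 (Rich bases).** Suppose $\Omega$ lies in the teacher's basin of attraction. Consider nested critic spaces whose union is $C^2(\Omega)$-dense among smooth functions with zero value and gradient at the origin. Assumption 1 holds for all sufficiently large spaces and sufficiently large $\gamma_a,\gamma_d$.

*Proof.* Let $V$ be the integral of $\|x\|^2+\|k\|^2$ along the teacher's flow. The cost of a smooth, locally exponentially stabilizing policy is smooth and positive definite on its basin [3, Th. 2.4]. Its Hessian at the origin is positive definite by the Lyapunov equation, and $\nabla V^\top(f+gk)\le-\|x\|^2$.

A critic within $\delta$ of $V$ in $C^2$ has value error $O(\delta\|x\|^2)$ and gradient error $O(\delta\|x\|)$. For small $\delta$, it has two-sided quadratic bounds and derivative at most $-\|x\|^2/2$. Since $Q+U(k)=O(\|x\|^2)$, a large multiple $V^\circ$ of it satisfies
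$$Q+U(k)+\nabla V^{\circ\top}(f+gk)\le-\|x\|^2 .$$
Large $\gamma_a,\gamma_d$ absorb the remaining terms. ∎

**Theorem 3 (A certifying data set exists).** Under Assumption 1, let $\kappa>0$ and $0<\epsilon<q$. There is a weighted data set of at most $L$ states in $\Omega$ whose $\ell_B$-fit satisfies
$$\mathscr H(x,u_W(x))\le\epsilon\|x\|^2\quad\text{on }\Omega. \tag{13}$$
In particular, the student is admissible on $\{x\in\Omega:V^\circ(x)<\min_{\partial\Omega}V^\circ\}$.

*Proof.* Put $\kappa'=\epsilon/\|W^\circ\|^2$ and $c_k=\sup_{\Omega\setminus\{0\}}U(k)/\|x\|^2$. Let $\mathcal B=\{W:\kappa'\|W\|^2\le c_k\}$.

The functions $W\mapsto\Delta_W(x)/\|x\|^2$, indexed by $x\in\Omega\setminus\{0\}$, are uniformly bounded and uniformly Lipschitz on $\mathcal B$. This follows from $\Delta_0=O(\|x\|^2)$ and
$$\nabla_W\Delta_W=(\partial_Wu_W)^\top\mathcal G(W^\circ-W),\qquad\|\partial_Wu_W\|\le\|\mathcal G\|/2 .$$
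By the Arzelà–Ascoli theorem, they have a finite $\epsilon/2$-net in the supremum norm, indexed by a set $\mathcal X\subset\Omega\setminus\{0\}$.

For a probability vector $\theta$ on $\mathcal X$, let $W(\theta)$ minimize
$$\sum_{x\in\mathcal X}\theta_x\frac{\ell_B(W,x)}{\|x\|^2}+\kappa'\|W\|^2 .$$
The minimizer is unique and continuous in $\theta$. Comparison with $W=0$ places it in $\mathcal B$. The normal equation, identity (8), and $\ell_B\ge0$ give, for $W=W(\theta)$,
$$\sum_x\theta_x\frac{\Delta_W(x)}{\|x\|^2}\le-2\kappa'W^\top(W-W^\circ)\le\frac{\kappa'\|W^\circ\|^2}{2}=\frac\epsilon2 .$$

Map $\theta$ to the set of probability vectors supported on the maximizers of $\Delta_{W(\theta)}(x)/\|x\|^2$ over $\mathcal X$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem provides a fixed point. There the maximum over $\mathcal X$ equals the average above and is at most $\epsilon/2$. The net property and (12) prove (13).

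With weights $\omega_x=\kappa\theta_x/(\kappa'\|x\|^2)$, the same $W$ minimizes (4). Its normal equation expresses $-2\kappa W\in\mathbb R^L$ as a nonnegative combination of loss gradients. By Carathéodory's theorem for cones, at most $L$ reweighted states suffice.

Finally, for $a=0$ and $d=0$, (13) gives $\dot V^\circ\le-(q-\epsilon)\|x\|^2-U(u_W)$, which proves admissibility. ∎

This proof uses $W^\circ$ to select the data. When $W^\circ$ is unknown, the student's own trajectories can supply the samples. A *rollout* is a solution of (1) on an interval $[0,T]$ that stays in $\Omega$ and is not identically zero, with frozen weights and arbitrary bounded measurable $a,d$.

Suppose continuous bounds are known, with
$$c_1\|x\|^2\le\underline V\le V^\circ\le\overline V\le c_2\|x\|^2 .$$
The two quadratic bounds themselves may be used. Define
$$\Theta=\int_0^T\|x\|^2dt,\qquad \mathcal R=\int_0^T\big(Q+U(u_W)-\gamma_a^2\|a\|^2-\gamma_d^2\|d\|^2\big)dt .$$
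A rollout *fails* if it violates
$$\underline V(x(T))+\mathcal R\le\overline V(x(0))+\epsilon\Theta. \tag{14}$$

**Algorithm 1 (Student-sampled warm start).** Start from any $W_0$. While $u_{W_i}$ has a failing rollout, take any such rollout, evaluate the teacher along it, and set
$$W_{i+1}=W_i-\frac{2}{\bar G^2\Theta_i}\int_0^{T_i}\mathcal G^\top(k-u_{W_i})\,dt. \tag{15}$$

The update is one normalized gradient step on $\ell_B$. It uses neither $f$ nor $W^\circ$.

**Theorem 4 (Finite termination for any fitting error).** Let Assumption 1 hold and $0<\epsilon<q$.

(a) Apply (15) to any sequence of rollouts, and put $X_i=V^\circ(x(T_i))-V^\circ(x(0))+\mathcal R_i$. Then, for every $N$,
$$\sum_{i<N}\frac{X_i}{\Theta_i}\le\frac{\bar G^2}{4}\|W_0-W^\circ\|^2. \tag{16}$$

(b) Algorithm 1 stops after at most $\bar G^2\|W_0-W^\circ\|^2/(4\epsilon)$ updates. The final student satisfies (14) on every rollout. It is admissible, with exponential convergence, on
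$$\Omega^0=\{x\in\Omega:\overline V(x)<\min_{\partial\Omega}\underline V\}.$$

*Proof.* Let $\ell_i$ and $h_i$ be the integrals of $\ell_B$ and $\nabla_W\ell_B$ along rollout $i$. Completing the squares in $a,d$ and using (12) gives $X_i\le\int\Delta_{W_i}dt$. Identity (8), together with (3) and the Cauchy–Schwarz inequality, yields
$$(W_i-W^\circ)^\top h_i\ge\ell_i+X_i,\qquad\|h_i\|^2\le\bar G^2\Theta_i\ell_i .$$
With $\eta_i=2/(\bar G^2\Theta_i)$, it follows that
$$\|W_{i+1}-W^\circ\|^2\le\|W_i-W^\circ\|^2-2\eta_i(\ell_i+X_i)+2\eta_i\ell_i .$$
The fitting error $\ell_i$ cancels, and summation proves (16). A failing rollout has $X_i>\epsilon\Theta_i$, which bounds the number of updates.

After termination, take $a=0$ and $d=0$. Inequality (14) gives
$$\underline V(x(T))+\int_0^T\big((q-\epsilon)\|x\|^2+U(u_W)\big)dt\le\overline V(x(0)).$$
A trajectory from $\Omega^0$ therefore never reaches $\partial\Omega$ and has finite cost.

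The same inequality applies from every later time. Thus $Y(t)=\int_t^\infty\|x\|^2ds$ satisfies $(q-\epsilon)Y\le-c_2\dot Y$ and decays exponentially. Also $c_1\|x(t)\|^2\le c_2\|x(s)\|^2$ for $s\le t$, which gives stability and $c_1\|x(t+1)\|^2\le c_2Y(t)$. ∎

**Remark 4 (Sharpness).** The constant in (16) is attained. Take $\lambda=\infty$, $f=k=-x$, $g=Q_x=I$, $\gamma_a=\gamma_d=\bar G=1$, $\phi_j=x_j^2/2$, and $W^\circ=(2,\dots,2)^\top$. Starting from $W_0=0$, use one rollout on each coordinate axis with $a=d=x$. Each has $X_i=\Theta_i$, so both sides of (16) equal $n$.

**Remark 5 (Scope of the guarantee).** Theorem 4 counts updates. It gives no method for finding failing rollouts or verifying that none remains, and test (14) requires the energy of $a$ and $d$. Intermediate students need not be admissible. If $W^\circ$ is known, it is already an admissible initialization by classical policy improvement [2].

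## VI. Worked Examples

The following examples are solved in closed form. Throughout, $n=m=2$, $g=I$, and $J_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

### A. A Better Fit That Destabilizes

Let $\lambda=\infty$, $\kappa=0$, $A=I+7J_0$, and $K=-2I-7J_0$, so that $F=-I$. By (5), $\|E\|\ge7$ for every basis. Use the teacher trajectories from $\mathbf e_1$ and $\mathbf e_2$, with unit weights.

The quadratic critic gives $u_W=-2x$, with loss $49$ and closed-loop eigenvalues $-1\pm7\mathrm i$. The input energy falls from $53$ to $4$, in agreement with (11).

Now add the basis function $H=x_1^4/4+x_1^3x_2$, and write $u_W=(S-2I)x+c\nabla H$ with $S$ symmetric. The loss is
$$\tfrac12\big[S_{11}^2+S_{22}^2+(S_{12}+7)^2+(S_{12}-7)^2\big]+\tfrac c2(S_{11}+S_{12}+7)+\tfrac{c^2}{3}.$$
Its minimum is $28$, attained at $(S_{11},S_{12},S_{22},c)=(6,3,0,-12)$. The closed-loop Jacobian becomes
$$\hat F=\begin{bmatrix}5&-4\\10&-1\end{bmatrix},$$
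with eigenvalues $2\pm\mathrm i\sqrt{31}$.

### B. Theorem 3 Fails for the Inverse-Policy Loss

Let $\lambda=1$, $\phi=\|x\|^2$, $k=-\tanh(x+J_0x/3)$, and $f=-k-x/100$. Let $\Omega$ contain $x_0=(2,1)^\top$. The teacher's closed loop is $\dot x=-x/100$, so Assumption 1 holds for large $W^\circ$ and large attenuation levels.

Here $\ell_I=\|x\|^2[(W-1)^2+1/9]$. For $\kappa>0$, every data set therefore gives $W\in[0,1]$. For all such $W$,
$$x_0^\top\big(f(x_0)+u_W(x_0)\big)\ge3\tanh\tfrac53-2\tanh2-\tanh1-\tfrac1{20}>0.05 .$$
Hence (13) fails for every data set.

### C. Theorem 4 Fails for the Inverse-Policy Loss

Let $\lambda=1$, $f=J_0x$, and $k=\tanh\big(J_0x-(\|x\|^2-1)^2x\big)$. Then $F=2J_0-I$ is Hurwitz.

For $V=\sum_j(x_j^2/2+\log\cosh x_j)$, one has $J_0x+\tanh(J_0x)=J_0\nabla V$. Monotonicity of $\tanh$ therefore gives $\dot V\le0$ under the teacher, with equality only at the origin and on the unit circle. The field does not vanish on that circle, and $V$ is analytic and nonconstant there. The circle thus contains no trajectory, and LaSalle's principle shows that the teacher is globally stabilizing. Proposition 1 applies on a ball of radius greater than one.

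The student $W=0$ travels around the unit circle, and this rollout fails after sufficiently many full periods. Along it, $\nabla U(k)=2J_0x=2\dot x$, so
$$\int_0^T\nabla_W\ell_I(0,x)\,dt=\int_0^TD\phi(x)\,\dot x\,dt=0 .$$
For every basis, gradient steps and regularized refits with $\ell_I$ on these rollouts return $W=0$ indefinitely. With $\ell_B$, a rich basis, and large attenuation levels, Theorem 4 guarantees termination.

## VII. Conclusion

This paper examined when a critic fitted to a stabilizing policy inherits stability without a small fitting error. Under the hypotheses of Theorem 1, the choice of samples can turn any nonzero curl into instability. In the unsaturated linear setting, teacher trajectories make the quadratic critic safe, and for generic multi-input matrices no nonquadratic analytic basis shares this property. For saturated nonlinear plants with a certificate in the critic span, the Bregman loss and the student's failing rollouts give an admissible warm start after finitely many updates. The exceptional input matrices in Theorem 2 and the efficient search for failing rollouts remain open.
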